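# Sharp Dimension Bounds for Subdifferentials of Rescaled Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous semistrictly quasiconvex function on $\mathbb R^n$, $n\ge2$, with bounded level sets. We show that suitable continuous, strictly increasing rescalings of $f$ have, respectively, Q-subgradients on a set of Hausdorff dimension at least $n-1$, nonzero Fréchet subgradients on a set of dimension at least $\max\{n-1,3/2\}$, and nonzero gradients on a set of dimension at least $\min\{2,(n+1)/2\}$. For each of the three bounds there is a strictly quasiconvex function in this class for which no such rescaling does better.

*Keywords:* Q-subdifferential, Fréchet subdifferential, quasiconvexity, Hausdorff dimension

*2020 Mathematics Subject Classification:* Primary 26B25, Secondary 28A78, 49J52

## 1. Introduction

The quasi-subdifferential of Greenberg and Pierskalla [6], like quasiconvexity itself, depends on a function only through its level sets. Smaller subdifferentials also depend on the values attached to these sets. This is the case for the Q-subdifferential of Martínez-Legaz and Sach [8], which lies in both the Greenberg-Pierskalla and the Fréchet subdifferential.

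These authors proved that a lower semicontinuous function with Q-subgradients on a radially dense subset of its convex domain is quasiconvex [8, Theorem 3.8]. In the other direction, the gradient of a $C^1$ strictly quasiconvex function on $\mathbb R^n$ is a Q-subgradient wherever it does not vanish [8, Corollary 3.3]. Their example $t^3$ shows that nonvanishing is needed, but its defect disappears on taking a cube root. Together with their chain rule [8, Proposition 2.5], this raises a question. How much subdifferentiability can always be obtained by replacing $f$ with a *rescaling* $g\circ f$, where $g$ is continuous and strictly increasing?

Crouzeix [2] proved that quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere, and Rabier [10] obtained extensions to separable Banach spaces. These results allow the derivative to vanish. Daniilidis, Hadjisavvas and Martínez-Legaz [3] introduced a related subdifferential whose domain is dense for quasiconvex functions, but density says nothing about dimension. The work of de Finetti [4], Kannai [7] and Rockafellar [11] concerns conditions on the level sets under which a convex or smooth rescaling exists. We know of no earlier dimension estimates in the absence of such conditions.

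The purpose of this paper is to answer the question for continuous semistrictly quasiconvex functions on $\mathbb R^n$, $n\ge 2$, with bounded level sets. The largest Hausdorff dimensions that rescaling can guarantee in this class are as follows. The rescaling may depend on the row.

| Points at which $g\circ f$ has | $n=2$ | $n\ge3$ |
|---|---|---|
| a Q-subgradient | $1$ | $n-1$ |
| a nonzero Fréchet subgradient | $3/2$ | $n-1$ |
| a nonzero gradient | $3/2$ | $2$ |

Thus convexity of the level sets, with no smoothness assumption, always yields more than a curve of nonzero gradients. Yet it guarantees no more than dimension two, however large $n$ is. The second row also limits every subdifferential that satisfies the two inclusions mentioned above.

Three ideas are borrowed. Lemma 3.1 adapts the method of sliding paraboloids from elliptic equations (see Savin [12]). The function $G$ in Lemma 3.3 is a discrete form of Young's integral [13]. Our examples enlarge a convex body by one small piece at a time, as in the convex Peano curves of Pach and Rogers [9] and of Bochi and Milet [1]. The latter paper also alternates slicing with smooth cutting.

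Section 2 contains the definitions and the lower bound for Q-subgradients. Section 3 proves the lower bound for gradients. Section 4 gives the examples and ends with the main theorem.

## 2. Rescalings: definitions and properties

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $\Sigma$ is its boundary. We write $\operatorname{vol}$ for Lebesgue measure and $\dim$ for Hausdorff dimension, and we put
$$d_n=\min\{2,(n+1)/2\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1** ([8]). Let $h:\mathbb R^n\to\mathbb R$. A vector $x^*$ belongs to the Q-subdifferential $\partial^Qh(x)$ if there is a non-decreasing $\varphi:\mathbb R\to\bar{\mathbb R}$ with $\varphi(0)=0$ and $\varphi'(0)=1$ such that
$$h(y)\ge h(x)+\varphi(\langle x^*,y-x\rangle)\qquad\forall y\in\mathbb R^n. \tag{2.1}$$
It belongs to the Fréchet subdifferential $\partial^Fh(x)$ if $h(y)\ge h(x)+\langle x^*,y-x\rangle+o(|y-x|)$ as $y\to x$.

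**Definition 2.2.** We denote by $\mathcal C$ the class of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R$ whose level sets $S_t=\{f\le t\}$ are bounded and which are semistrictly quasiconvex. The last condition means that $f(y)<f(x)$ implies $f<f(x)$ on the open segment $(x,y)$.

A rescaling of $f$ is a function $h=g\circ f$ with $g:\mathbb R\to\mathbb R$ continuous and strictly increasing. We set
$$\begin{aligned}
Q(h)&=\{x:\partial^Qh(x)\ne\emptyset\},\\
F(h)&=\{x:\partial^Fh(x)\text{ contains a nonzero vector}\},\\
D(h)&=\{x:h\text{ is Fréchet differentiable at }x,\ \nabla h(x)\ne0\}.
\end{aligned}$$

We shall use the following standard facts.

(1) $\partial^Qh(x)\subset\partial^Fh(x)$, and $0\in\partial^Qh(x)$ exactly when $x$ is a global minimizer [8].

(2) Let $f\in\mathcal C$ and $m=\min f$. For $t>m$, the convex body $S_t$ has interior $\{f<t\}$ and boundary $\{f=t\}$. Its support function $\sigma_t(u)=\max_{x\in S_t}\langle u,x\rangle$ is continuous on $[m,\infty)\times\Sigma$ and strictly increasing in $t$.

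(3) If $h$ is quasiconvex, every $x^*\in\partial^Fh(x)$ is an outer normal to $\{h\le h(x)\}$ at $x$. In particular, $\langle x^*,x\rangle>0$ if $x^*\neq0$ and the origin is interior to this set.

(4) The content $\mathcal H^\alpha_\infty(E)$ is the infimum of $\sum(\operatorname{diam}U_i)^\alpha$ over countable open covers of $E$. If it vanishes, then $\dim E\le\alpha$. If $\sum_j\mathcal H^\alpha_\infty(E_j)<\infty$, the points lying in infinitely many $E_j$ form a set of dimension at most $\alpha$.

(5) If $E$ carries a probability measure that gives mass at most $R^{\alpha-o(1)}$ to every set of diameter $R\to0$, then $\dim E\ge\alpha$. This is the mass distribution principle [5, Chapter 4].

**Proposition 2.3.** *Every $f\in\mathcal C$ has a rescaling $h$ such that $Q(h)$ contains $\{f=t\}$ for a dense set of levels $t>m$. In particular, $\dim Q(h)\ge n-1$ and $\dim F(h)\ge n-1$.*

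**Proof.** Let $t_1,t_2,\dots$ be distinct and dense in $(m,\infty)$, and put
$$\omega_k(t)=\max_{u\in\Sigma}\,(\sigma_t(u)-\sigma_{t_k}(u)).$$
By (2), $\omega_k$ extends to an increasing homeomorphism of $\mathbb R$ that vanishes at $t_k$.

Starting from $g_0(t)=t$, we define continuous strictly increasing functions $g_k$. Choose an interval $[a,b]\subset(m,\infty)$ that has $t_k$ in its interior, misses $t_1,\dots,t_{k-1}$, and satisfies $g_{k-1}(b)-g_{k-1}(a)<2^{-k}$. Choose $c_k\in(g_{k-1}(t_k),g_{k-1}(b))$. On a smaller closed interval around $t_k$ we have
$$g_{k-1}<c_k+\omega_k<g_{k-1}(b).$$
Let $\tilde g$ be the continuous function that equals $c_k+\omega_k$ there, equals $g_{k-1}$ outside $(a,b)$, and is affine on the two remaining intervals. Set $g_k=\max\{g_{k-1},\tilde g\}$.

The $g_k$ increase uniformly to a continuous function $g$, and $g(t_k)=g_j(t_k)=c_k$ for $j\ge k$. Since the $t_k$ are dense, $g$ is strictly increasing. Put $h=g\circ f$.

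Let $f(x)=t_k$ and let $u$ be a unit outer normal to $S_{t_k}$ at $x$. For every $y$,
$$\langle u,y-x\rangle\le\sigma_{f(y)}(u)-\sigma_{t_k}(u)\le\omega_k(f(y)).$$
The increasing function $\varphi=g_k\circ\omega_k^{-1}-c_k$ is the identity near $0$, and
$$h(y)\ge g_k(f(y))\ge h(x)+\varphi(\langle u,y-x\rangle).$$
Hence $u\in\partial^Qh(x)$. $\square$

**Remark 2.4.** If $f\in\mathcal C$ is strictly quasiconvex, it is constant on no segment, so this set $Q(h)$ is dense in every segment. For such functions, the radial density criterion of [8, Theorem 3.8] therefore holds after a rescaling.

## 3. Rescalings with many nonzero gradients

In this section $f\in\mathcal C$ is fixed. For $z\in\mathbb R^n$ and $t\ge m$ let
$$\delta_z(t)=\min_{u\in\Sigma}\,(\sigma_t(u)-\langle u,z\rangle)$$
be the signed distance from $z$ to $\partial S_t$. It is continuous in $(z,t)$ and strictly increasing in $t$. If $f(z)>m$, it vanishes at $t=f(z)$.

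Fix a closed ball $U$ on which $f>m$. Let $A_0$ be the compact set of points $x$ that maximize $f$ over $\xi+B$ for some $\xi\in U$. For such $x$ we have $\xi+B\subset S_{f(x)}$ and $x\in\partial S_{f(x)}$. Hence $\nu_x=x-\xi$ is the unique unit outer normal to $S_{f(x)}$ at $x$. The map $x\mapsto\xi_x=x-\nu_x$ sends $A_0$ onto $U$.

For $y\in A_0$ and $z\in\mathbb R^n$ we have $\delta_z(f(y))\ge1-|z-\xi_y|\ge\frac12(1-|z-\xi_y|^2)$. Therefore
$$\langle\nu_y,y-z\rangle-\tfrac12|y-z|^2\le\delta_z(f(y))\le\langle\nu_y,y-z\rangle. \tag{3.1}$$
If $x,y\in A_0$ and $f(x)\le f(y)$, then $\xi_x+\nu_y\in S_{f(y)}$, so $1-\langle\nu_x,\nu_y\rangle\le\langle\nu_y,y-x\rangle$. Thus, for all $x,y\in A_0$,
$$|\nu_x-\nu_y|^2\le2\max\{\langle\nu_y,y-x\rangle,\langle\nu_x,x-y\rangle\}\le2|x-y|. \tag{3.2}$$

For $x\in A_0$ and $0<w^2\le\rho\le w$, consider the plate
$$\Pi_x(w,\rho)=\{z:|z-x|\le w,\ |\langle\nu_x,z-x\rangle|\le\rho\},$$
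whose volume is at least $c\rho w^{n-1}$. If the plates at $x$ and $y$ meet, then
$$|x-y|\le2w,\qquad|\nu_x-\nu_y|\le4\sqrt\rho,\qquad|\langle\nu_x,y-x\rangle|\le6\rho. \tag{3.3}$$
Indeed, put $\beta=|\nu_x-\nu_y|$. Inserting a common point of the plates shows that $|\langle\nu_x,y-x\rangle|$ and $|\langle\nu_y,y-x\rangle|$ are at most $2\rho+\beta w$. Then (3.2) gives $\beta^2\le4\rho+2\beta\sqrt\rho$, and (3.3) follows.

**Lemma 3.1.** $\operatorname{vol}A_0>0$.

**Proof.** For $0<R<1$ take a maximal disjoint family of plates $\Pi_x(R,R^2)$, say with $N$ members. Then $cNR^{n+1}\le\operatorname{vol}(A_0+RB)$.

The plate of any $y\in A_0$ meets a chosen plate, centered at some $x$. By (3.3), $|\xi_y-\xi_x|\le6R$ and
$$|\langle\nu_x,\xi_y-\xi_x\rangle|=\big|\langle\nu_x,y-x\rangle+\tfrac12|\nu_x-\nu_y|^2\big|\le14R^2.$$
So $U$ is covered by $N$ sets of volume at most $CR^{n+1}$. Consequently $\operatorname{vol}U\le C\operatorname{vol}(A_0+RB)$. Let $R\to0$ and use the compactness of $A_0$. $\square$

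By the Lebesgue density theorem and Egorov's theorem, there is a compact set $A\subset A_0$ of positive volume such that $\operatorname{vol}((x+RB)\setminus A_0)=o(R^n)$ uniformly in $x\in A$. The next lemma extends (3.1) to all levels near a point of $A$.

**Lemma 3.2.** *As $s=\delta_x(t)\to0$, uniformly in $x\in A$ and $z\in\mathbb R^n$,*
$$\delta_z(t)=\langle\nu_x,x-z\rangle+s+o(|s|)+O\big(|x-z|\,|s|^{1/2}+|x-z|^2\big). \tag{3.4}$$
*In particular, for $x\in A$,*
$$\delta_x(f(z))=\langle\nu_x,z-x\rangle+o(|z-x|)\qquad(z\to x). \tag{3.5}$$

**Proof.** For $s=0$, (3.4) follows from (3.1). Fix $\varepsilon\in(0,1)$. For small $s\ne0$, uniform density provides points $y_\pm\in A_0$ within $\varepsilon|s|$ of $x+(s\pm2\varepsilon|s|)\nu_x$. Then $|y_\pm-x|\le4|s|$ and
$$\varepsilon|s|\le\pm(\langle\nu_x,y_\pm-x\rangle-s)\le3\varepsilon|s|.$$
By (3.1) and (3.2),
$$\delta_z(f(y_\pm))=\langle\nu_x,x-z\rangle+\langle\nu_x,y_\pm-x\rangle+O\big(|s|^{3/2}+|x-z|\,|s|^{1/2}+|x-z|^2\big).$$
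Taking $z=x$ gives $\delta_x(f(y_-))<s<\delta_x(f(y_+))$ for small $s$. Hence $f(y_-)<t<f(y_+)$. For every $z$, therefore, $\delta_z(t)$ lies between $\delta_z(f(y_-))$ and $\delta_z(f(y_+))$. Since $\varepsilon$ is arbitrary, (3.4) follows. Taking $t=f(z)$ in (3.4) gives (3.5). $\square$

By (3.5), the scale $\delta_x$ produces the gradient $\nu_x$ at $x$. We now find a large set of points whose scales are compatible with one another.

**Lemma 3.3.** *There are a compact set $E\subset A$ with $\dim E\ge d_n$ and a continuous function $G:E\to\mathbb R$ with the following properties. For distinct $x,y\in E$, the numbers $G(y)-G(x)$ and $f(y)-f(x)$ are nonzero and have the same sign. Moreover, uniformly as $|y-x|\to0$,*
$$\langle\nu_y,y-x\rangle=(1+o(1))(G(y)-G(x)),\qquad|y-x|^2=o(|G(y)-G(x)|). \tag{3.6}$$

**Proof.** Put
$$\rho_j=e^{-j^3},\qquad w_j=\rho_{j+2}/\sqrt{\rho_j},\qquad v_j=\rho_jw_j^{n-1}.$$
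We only use $j\ge j_0$, with $j_0$ large, so that $\rho_j\le w_j$ and $w_j^2\le\rho_{j+2}$. Note that
$$\log(\rho_j/\rho_{j+1})=3j^2+O(j),\qquad\log(w_j/w_{j+1})=\tfrac32j^2+O(j).$$
Let $\lambda\in(0,1)$ be a constant, fixed below, that depends only on $n$. A *$j$-cell* is a compact set $P\subset A$ such that
$$\operatorname{diam}P\le w_j,\qquad|\langle\nu_x,y-x\rangle|\le\rho_j\quad\forall x,y\in P,\qquad\operatorname{vol}P\ge\lambda^jv_j.$$

*A first cell.* By (3.3), each set $P_z=\{x\in A:z\in\Pi_x(w_j/2,\rho_j/6)\}$ satisfies the first two conditions. Fubini's theorem gives $\int_{A+B}\operatorname{vol}P_z\,dz\ge cv_j\operatorname{vol}A$. Hence some $P_z$ is a $j$-cell when $j$ is large. Fix one $j_0$-cell.

*Subdivision.* Given a $j$-cell $P$, choose a base point $x_P\in P$ and put $e=\nu_{x_P}$. By (3.2),
$$|\langle\nu_x-e,y-x\rangle|\le\sqrt{2\rho_j}\,w_j=\sqrt2\,\rho_{j+2}\qquad\forall x,y\in P. \tag{3.7}$$
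Tile space by a grid of closed boxes of height $\rho_{j+1}/2$ in the direction $e$, whose bases are cubes of side $w_{j+1}/n$. The boxes form layers orthogonal to $e$ and columns parallel to $e$. By (3.7), the intersection of $P$ with any box satisfies the first two conditions for a $(j+1)$-cell. Call the box *good* if the third condition holds as well.

For some $C_0=C_0(n)\ge1$, the set $P$ meets at most $L=C_0\rho_j/\rho_{j+1}$ layers and at most $N=C_0(w_j/w_{j+1})^{n-1}$ columns. Take $\lambda=1/(2C_0^2)$. The boxes that are not good cover a part of $P$ of volume at most
$$LN\lambda^{j+1}v_{j+1}=\lambda^jv_j/2.$$
Since each box has volume at most $v_{j+1}$, there are at least $\lambda^{j+1}LN$ good boxes.

Choose a maximal family of good boxes such that no two lie in equal or adjacent layers and at most $\kappa_j=\lceil L/N\rceil$ lie in any column. Let it have $M$ members. By maximality, every good box lies in one of at most $3M$ excluded layers or in one of at most $M/\kappa_j$ full columns. Thus
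$$\lambda^{j+1}LN\le3MN+ML/\kappa_j\le4MN.$$
With $\tau=2-d_n=\max\{0,(3-n)/2\}$, we obtain
$$M\ge e^{3j^2-O(j)},\qquad\kappa_j\le e^{3\tau j^2+O(j)}. \tag{3.8}$$
The intersections of $P$ with the chosen boxes are its *children*. Points $x,y$ in different children satisfy
$$|\langle e,y-x\rangle|\ge\rho_{j+1}/2. \tag{3.9}$$
Iterate the construction, and let $E$ be the set of points that lie in a chosen cell of every generation.

*Dimension.* Define a probability measure on $E$ by sharing the mass of each cell equally among its children. By (3.8), a $k$-cell has mass at most $e^{-k^3+O(k^2)}$.

Let $W$ be a set of small diameter $R=e^{-\ell}$. Let $i$ be the largest index with $\rho_i>2R$, and let $k$ be the largest index with $w_k\ge R$. Then $i^3=\ell+o(\ell)$ and $k^3=2\ell+o(\ell)$.

By (3.9), $W$ meets at most one $i$-cell. For $i\le j<k$ it meets a bounded number of columns of any $j$-cell, and hence at most $C\kappa_j$ of its children. So the mass of $W$ is at most
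$$\exp\big(-k^3+\tau(k^3-i^3)+O(k^2)\big)=R^{\,d_n-o(1)}.$$
By (5), $\dim E\ge d_n$.

*The function $G$.* For $x\in E$, let $x_j$ be the base point of the $j$-cell containing $x$. Put $e_j=\nu_{x_j}$ and $e_{j_0-1}=0$, and define
$$G(x)=\sum_{j\ge j_0}\langle e_j-e_{j-1},x-x_j\rangle.$$
For $j>j_0$, the $j$th term is at most $\sqrt{2\rho_{j-1}}\,w_{j-1}=\sqrt2\rho_{j+1}$ in absolute value. Hence the series converges uniformly and $G$ is continuous.

Let $x,y\in E$ lie in different children of a $k$-cell. The terms with $j\le k$ telescope in $G(y)-G(x)$. Together with (3.7) and (3.1), this shows that each of the numbers
$$G(y)-G(x),\qquad\langle\nu_y,y-x\rangle,\qquad\delta_x(f(y))$$
equals $\langle e_k,y-x\rangle+O(\rho_{k+2})$, with an absolute constant. Also $|y-x|^2\le\rho_{k+2}$.

By (3.9), the three numbers are nonzero and have the same sign if $j_0$ is large. The last has the sign of $f(y)-f(x)$. Finally, $|y-x|\to0$ forces $k\to\infty$, so (3.9) also gives (3.6). $\square$

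**Theorem 3.4.** *Every $f\in\mathcal C$ has a rescaling $h$ with $\dim D(h)\ge d_n$.*

**Proof.** The function $f$ maps $E$ homeomorphically onto a compact set $T$. The formula $g(f(x))=G(x)$ defines a continuous strictly increasing function on $T$. By (3.4) and (3.6), for $x,y\in E$,
$$\delta_x(t)=G(y)-G(x)+\delta_y(t)+o\big(|G(y)-G(x)|+|\delta_y(t)|\big), \tag{3.10}$$
uniformly as $|y-x|\to0$ and $\delta_y(t)\to0$.

Let $(f(y),f(y'))$, with $y,y'\in E$, be a gap of $T$. It contains a unique point $t_0$ with $\delta_y(t_0)=-\delta_{y'}(t_0)$. Put $a=(G(y')-G(y))/(2\delta_y(t_0))>0$, and on the gap define
$$g(t)=\begin{cases}G(y)+a\,\delta_y(t)&\text{if }t\le t_0,\\ G(y')+a\,\delta_{y'}(t)&\text{if }t\ge t_0.\end{cases}$$
Extend $g$ with slope one beyond the extreme points of $T$. The resulting function is continuous and strictly increasing. By (3.10), applied to $y,y'$ and $t_0$, we have $a\to1$ as the length of the gap tends to zero.

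Let $x\in E$ be such that $T$ accumulates at $f(x)$ from both sides. This excludes only countably many points. For $t$ near $f(x)$ we can write
$$g(t)=G(p)+a\,\delta_p(t).$$
Here, if $t$ lies in a gap, $p$ is whichever of its two points $y,y'$ has the smaller value of $|\delta_p(t)|$. We also let $p'$ be the one whose level lies between $f(x)$ and $t$. If $t\in T$, we take $a=1$ and let $p=p'$ be the point of $E$ at level $t$. As $t\to f(x)$, we have $p,p'\to x$ and $a\to1$.

The numbers $G(p')-G(x)$ and $\delta_{p'}(t)$ do not have opposite signs. Hence (3.10) gives
$$|\delta_p(t)|\le|\delta_{p'}(t)|=O(|\delta_x(t)|).$$
Applying (3.10) with $y=p$, we first get $G(p)-G(x)=O(|\delta_x(t)|)$, and then
$$g(t)-g(f(x))=\delta_x(t)+o(|\delta_x(t)|).$$
By (3.5), $h=g\circ f$ is differentiable at $x$, with $\nabla h(x)=\nu_x\ne0$. $\square$

## 4. Quasiconvex functions with few subgradients

A *path* is a non-decreasing family $K=(K_t)_{0\le t\le1}$ of convex bodies, continuous in the Hausdorff metric, with $K_0=B$ and $K_1=2B$. We denote the radial function of $K_t$ by $r_t$ and its gauge by $p_t$, so that $p_t=1/r_t$ on $\Sigma$. In this section $\sigma_t$ is the support function of $K_t$.

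Radial functions of convex bodies between $B$ and $2B$ are uniformly Lipschitz. The paths form a complete metric space $\mathcal P$ under the uniform Hausdorff distance. Convergence in $\mathcal P$ is the same as uniform convergence of $r_t(\theta)$.

A path is *strict* if every $K_t$ is strictly convex and $K_s\subset\operatorname{int}K_t$ for $s<t$. A strict path defines a strictly quasiconvex function $f_K\in\mathcal C$ by
$$f_K(0)=0,\qquad f_K=2^{k+t}\ \text{ on }2^k\partial K_t\quad(k\in\mathbb Z).$$
If $h$ is a rescaling of $f_K$, so is $h(2^k\,\cdot)$. For dimension bounds valid for all rescalings, it therefore suffices to consider points $x=r_t(\theta)\theta$ with $0\le t<1$.

We write $\gamma(t)$ for the value of $h$ on $\partial K_t$. An increasing affine change of $h$ does not affect $Q(h)$, $F(h)$ or $D(h)$, so we assume $\gamma(0)=0$ and $\gamma(1)=1$.

Primes on functions defined on $\Sigma$ denote derivatives along unit speed great circles, and inequalities involving them refer to all great circles. Recall that if $p>0$ is $C^{1,1}$ along great circles and $p''+p>0$ almost everywhere on each of them, then $1/p$ is the radial function of a strictly convex body.

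A *skeleton* is a sequence of smooth functions $1=P_0>P_1>\dots>P_M=1/2$ on $\Sigma$ with $P_l''+P_l>0$. A path *passes through* it if $p_{l/M}=P_l$ for all $l$.

**Lemma 4.1.** *Every nonempty open subset of $\mathcal P$ contains all paths through some skeleton. The strict paths form a dense $G_\delta$ set.*

**Proof.** Given a path and a large $M$, smooth the gauges $p_{l/M}$ by averaging over rotations close to the identity, using the same smooth weight for all $l$. This preserves convexity, order and the two balls. Then take a convex combination with $|x|/(1+l/M)$, giving the latter a small weight independent of $l$. The result is a skeleton. By monotonicity, every path through it is close to the given path.

Linear interpolation of these gauges gives a strict path. Finally, strictness means that $p_t(x+y)<p_t(x)+p_t(y)$ for linearly independent $x,y$, and that $p_t(\theta)<p_s(\theta)$ for $s<t$. These are strict inequalities on $\sigma$-compact parameter sets, so they define a $G_\delta$ set. $\square$

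**Proposition 4.2.** *For all $K$ in a residual set of strict paths, every rescaling $h$ of $f_K$ satisfies $\dim Q(h)\le n-1$.*

**Proof.** Let $K$ be any path. Call a compact set $Z\subset2B\times\Sigma\times[0,1]$ *admissible* if each $(x,u,t)\in Z$ satisfies $x\in K_t$ and $\langle u,x\rangle=\sigma_t(u)$, and if
$$\sigma_{t_2}(u_1)-\sigma_{t_1}(u_1)\le2\big(\sigma_{t_2}(u_2)-\sigma_{t_1}(u_2)\big) \tag{4.1}$$
whenever $(x_i,u_i,t_i)\in Z$ and $t_1<t_2$. Let $\pi Z$ be the projection of $Z$ on the first factor. The point of this definition is that it does not involve the rescaling.

Suppose that $K$ is strict and $x\in Q(h)\cap\partial K_t$ with $0<t<1$. By (1) and (3), a Q-subgradient at $x$ has the form $au$, where $a>0$ and $u$ is a unit outer normal to $K_t$. Apply (2.1) at a maximizer of $\langle u,\cdot\rangle$ on $K_s$. This gives
$$\gamma(s)-\gamma(t)\ge\varphi\big(a(\sigma_s(u)-\sigma_t(u))\big).$$
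Choose a rational $b$ with $b<a<2b$. On some open interval $J\ni t$ with rational endpoints,
$$\begin{aligned}\gamma(s)-\gamma(t)&\ge b(\sigma_s(u)-\sigma_t(u))&&(s\ge t),\\ \gamma(t)-\gamma(s)&\le2b(\sigma_t(u)-\sigma_s(u))&&(s\le t).\end{aligned}$$
The triples with the same $b$ and $J$ satisfy (4.1), and so does their closure. The sphere $\partial K_0$ has dimension $n-1$. It therefore suffices to show that, for a residual set of paths, $\dim\pi Z\le n-1$ for every admissible $Z$.

Fix rationals $\alpha>n-1$ and $\varepsilon>0$. Let $\mathcal B$ be the set of paths that have an admissible $Z$ with $\mathcal H^\alpha_\infty(\pi Z)\ge\varepsilon$. We show that $\mathcal B$ is closed and nowhere dense.

Let paths in $\mathcal B$ converge. Along a subsequence, the corresponding sets $Z_i$ converge in the Hausdorff metric to a set $Z$, which is admissible for the limit path. Every open cover of $\pi Z$ covers $\pi Z_i$ for large $i$. Hence $\mathcal H^\alpha_\infty(\pi Z)\ge\varepsilon$, and $\mathcal B$ is closed.

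Now take any path. Keep its bodies at the points of a fine partition, and redefine it on each partition interval $[t^-,t^+]$ as follows. Let $(z_i)$ be dense in $K_{t^+}$, and put $H_i=\operatorname{co}(K_{t^-}\cup\{z_1,\dots,z_i\})$. Divide $[t^-,t^+)$ into consecutive closed intervals $I_1,I_2,\dots$, and set
$$K_t=\operatorname{co}\big(H_{i-1}\cup\{\lambda(t)z_i\}\big)\qquad(t\in I_i),$$
where $\lambda$ increases affinely from $0$ to $1$ on $I_i$. The new path is close to the original one.

Let $Z$ be admissible for the new path. Consider $(x,u,t)\in Z$ with $t\in I_i$ and $x\notin\partial H_{i-1}\cup[0,z_i]$. Then $x$ is a proper convex combination of $\lambda(t)z_i$ and a point of $H_{i-1}$. Therefore
$$\lambda(t)\langle u,z_i\rangle=\max_{H_{i-1}}\langle u,\cdot\rangle>0.$$
So, on $I_i$, the function $s\mapsto\sigma_s(u)$ is constant before $t$ and strictly increasing after $t$. For two such triples with $t_1<t_2$, the left side of (4.1) would be positive and the right side zero. All such triples therefore have the same $t$.

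It follows that $\pi Z$ lies in countably many convex surfaces and segments. Thus the new path is not in $\mathcal B$. $\square$

The remaining constructions use partitions of unity on $\Sigma$. For small $w>0$ there are smooth functions $\psi_1,\dots,\psi_N\ge0$ with sum $1$, supported in caps $V_i$ of radius $w$ whose centers are $w/2$-separated, such that the partial sums $\Psi_i=\psi_1+\dots+\psi_i$ satisfy
$$|\Psi_i'|\le C/w,\qquad|\Psi_i''|\le C/w^2. \tag{4.2}$$
We put $\Psi_0=0$. Each point lies in at most $L=L(n)$ caps. A cap of radius $R\ge w$ meets at most $C(R/w)^{n-1}$ of them.

A *$(w,\rho)$-patch* is a set $\{r\theta:\theta\in V,\ |r-r_t(\theta)|\le C\rho\}$, where $V$ is a cap of radius $w\ge\rho$ and $r_t$ is the radial function of a body in a path. It has diameter $O(w)$. It can also be covered by $O((w/\rho)^{n-1})$ sets of diameter $O(\rho)$. Hence, if $w=\rho^{1/2+o(1)}$ as $\rho\to0$,
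$$\mathcal H^\alpha_\infty(\text{patch})\le\rho^{\,\max\{\alpha/2,\ \alpha-(n-1)/2\}+o(1)}. \tag{4.3}$$
The maximum in the exponent exceeds $1$ exactly when $\alpha>d_n$.

**Proposition 4.3.** *For all $K$ in a residual set of strict paths, every rescaling $h$ of $f_K$ satisfies $\dim D(h)\le d_n$.*

**Proof.** Given a path, a non-decreasing $\gamma:[0,1]\to[0,1]$ and an integer $k\ge2$, let $D_k(\gamma)$ be the set of points $r_t(\theta)\theta$ with $t\le1-1/k$ and
$$k^{-1}(r_s(\theta)-r_t(\theta))\le\gamma(s)-\gamma(t)\le k(r_s(\theta)-r_t(\theta))\qquad(t\le s\le t+1/k). \tag{4.4}$$
These sets increase with $k$. For a strict path they cover $D(h)\cap\{1\le|x|<2\}$, because by (3) the radial derivative of $h$ is positive at those points.

It thus suffices to prove the following for each $k$ and each rational $\alpha>d_n$: every nonempty open subset of $\mathcal P$ contains a nonempty open set of paths for which $\mathcal H^\alpha_\infty(D_k(\gamma))\le1/k$ for all $\gamma$.

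Take a skeleton from Lemma 4.1. Constants below may depend on it and on $k$. Let $q$ be a large integer, $\rho=1/q$ and $w=\sqrt\rho\,\log(1/\rho)$. Divide each interval $[l/M,(l+1)/M]$ into $q$ equal *rounds*, and each round into $N$ equal *moves*. At the end of move $i$ of round $a\in\{0,\dots,q-1\}$, prescribe the gauge
$$P_l-\rho(a+\Psi_i)(P_l-P_{l+1}).$$
Interpolate linearly during each move. By (4.2), these functions satisfy $p''+p\ge c-C\rho/w^2>0$.

We obtain a path through the skeleton, with radial functions $\bar r_t$. A move changes $\bar r$ only on its own cap. A round increases $\bar r$ everywhere by an amount between $c_1\rho$ and $C\rho$, for some $c_1>0$.

Consider any path with $\sup|r-\bar r|<\rho^2$, and let $x=r_t(\theta)\theta$ satisfy (4.4). Let $s_0<\dots<s_{2N}$ be the endpoints of the moves in a round containing $t$ and in the next round. For large $q$ we have $s_{2N}\le t+1/k$. The numbers $b_i=\bar r_{s_i}(\theta)-r_t(\theta)$ are non-decreasing, take at most $2L+1$ distinct values, and satisfy
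$$|b_i|\le C\rho,\qquad b_0\le\rho^2,\qquad b_{2N}\ge c_1\rho/2.$$

Put $\Lambda=8k^2$. One of the $2L+2$ disjoint intervals
$$(\lambda/\Lambda,\lambda),\qquad\lambda=\Lambda^{-j}c_1\rho/2,\quad0\le j\le2L+1,$$
contains no $b_i$. For large $q$ we have $\rho^2\le\lambda/\Lambda$. Hence there is an $i$ with $b_{i-1}\le\lambda/\Lambda$ and $b_i\ge\lambda$. In particular, $\theta$ lies in the cap of this move. By (4.4),
$$\gamma(s_i)-\gamma(t)\ge\frac{\lambda}{2k},\qquad\gamma(s_{i-1})-\gamma(t)\le\frac{2k\lambda}{\Lambda}=\frac{\lambda}{4k}.$$
The second inequality is trivial if $s_{i-1}\le t$. So $\gamma$ increases by at least $c\rho$ during this move.

There are at most $C/\rho$ moves with such an increase. Therefore $D_k(\gamma)$ is covered by $C/\rho$ patches of size $(w,\rho)$. By (4.3), its content tends to zero as $q\to\infty$, uniformly in $\gamma$ and in the paths considered. $\square$

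A Fréchet subgradient supplies only the first inequality in (4.4). To compensate, we make small moves along a whole sequence of closely spaced scales.

**Proposition 4.4.** *There is a strict path $K$ such that every rescaling $h$ of $f_K$ satisfies $\dim F(h)\le\max\{n-1,d_n\}$.*

**Proof.** Put $\rho_j=e^{-j^3}$ and $W_j=j^2\sqrt{\rho_j}$. For $j\ge j_0$ we construct successively finer partitions of $[0,1]$ into $M_j$ equal intervals, called $j$-intervals. To each partition point $t$ we attach a smooth function $v_t$ on $\Sigma$. We require $|v_t''|\le1/2$ and, for every $j$-interval $I=[t^-,t^+]$,
$$0<b_I:=v_{t^+}-v_{t^-}\le\rho_j.$$
Start with the constants $v_t=t\log2$ on a sufficiently fine partition.

*Refinement.* Suppose that at stage $j$ we have $|v_t''|\le\kappa_j\le1/2$. Fix a $j$-interval $I$ and write $b=b_I$. Choose a smooth function $\chi$ on $[0,\infty)$ such that
$$\chi(s)=s\ \ (s\le\rho_{j+2}),\qquad0\le\chi'\le1,\qquad\chi\le\rho_{j+1}/2,\qquad|s\chi''(s)|\le C/j^2.$$
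To obtain it, let $\chi'$ decrease from $1$ to $0$, as a function of $\log s$, between $s=\rho_{j+2}$ and $s=\rho_{j+1}/2$. With $q=\lceil2\rho_j/\rho_{j+1}\rceil$, put
$$y_l=v_{t^-}+\frac lq\,(b-\chi(b))\quad(0\le l\le q),\qquad y_{q+1}=v_{t^+}.$$
The layers $c_l=y_{l+1}-y_l$ satisfy $0\le c_l\le\rho_{j+1}/2$. The last of them is $c_q=\chi(b)$. Using the partition of unity with $w=W_{j+1}$, define
$$z_{lN+i}=y_l+\Psi_ic_l\qquad(0\le l\le q,\ 0\le i\le N).$$

A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le C$ satisfies $(\phi')^2\le2C\phi$, by Taylor's formula. Now $y_l''$ differs from a pointwise convex combination of $v_{t^-}''$ and $v_{t^+}''$ by at most
$$|\chi''(b)|(b')^2\le2b|\chi''(b)|\le C/j^2.$$
In turn, $z_{lN+i}''$ differs from a convex combination of $y_l''$ and $y_{l+1}''$ by at most
$$|2\Psi_i'c_l'+\Psi_i''c_l|\le C\frac{\sqrt{\rho_{j+1}}}{W_{j+1}}+C\frac{\rho_{j+1}}{W_{j+1}^2}\le\frac C{j^2}.$$

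Divide $I$ into $M=(q+1)N$ equal intervals, so that $M_{j+1}=MM_j$. Put $\eta=\eta_{j+1}=M_{j+1}^{-j}\le1/2$. To the $k$th division point attach the function
$$(1-\eta)z_k+\eta\,(v_{t^-}+kb/M).$$
The subinterval $J$ with indices $(l,i)$, $1\le i\le N$, then has
$$b_J=(1-\eta)\psi_ic_l+\eta b/M\in(0,\rho_{j+1}]. \tag{4.5}$$
We set $V(J)=V_i$, and we call $J$ *outer* if $l=q$.

We may take $\kappa_{j_0}=0$ and $\kappa_{j+1}=\kappa_j+C/j^2$, with $C=C(n)$. Hence the bound $1/2$ persists if $j_0$ is large.

The map $t\mapsto v_t$ extends to a continuous, strictly increasing map on $[0,1]$. Each $v_t$ is $C^{1,1}$ along great circles, with $|v_t''|\le1/2$ almost everywhere. For $p=e^{-v_t}$ we get
$$p''+p=p\,(1+(v_t')^2-v_t'')>0.$$
Thus $r_t=e^{v_t}$ defines a strict path $K$.

*The dimension estimate.* Let $x=r_t(\theta)\theta\in F(h)$ with $t<1$. By (3), there is $a>0$ such that
$$\gamma(s)-\gamma(t)\ge a\,(v_s(\theta)-v_t(\theta))\qquad\text{for $s>t$ close to $t$.} \tag{4.6}$$
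Let $I_j=[t_j^-,t_j^+]$ be the $j$-interval with $t_j^-\le t<t_j^+$. We distinguish three cases.

(a) *$b_{I_j}(\theta)\le\eta_j$ for infinitely many $j$.* For these $j$, the point $x$ lies within $C\eta_j$ of one of $M_j$ convex surfaces. These neighborhoods have total $\alpha$-content at most $CM_j\eta_j^{\alpha-n+1}$, which is summable in $j$ for every $\alpha>n-1$. By (4), such points form a set of dimension at most $n-1$.

Suppose from now on that (a) fails. By (4.5), for all large $j$ the indices $(l,i)$ of $I_j$ satisfy $\psi_i(\theta)c_l(\theta)>0$. Hence $\theta\in V(I_j)$, and $x$ lies in a $(W_j,\rho_j)$-patch determined by $I_j$.

(b) *$I_{j+1}$ is not outer for infinitely many $j$.* Take such a large $j$ and write $b=b_{I_j}$. Since $c_l(\theta)>0$ for some $l<q$, we have $b(\theta)>\chi(b(\theta))$. This forces $b(\theta)>\rho_{j+2}$, and so $c_q(\theta)\ge\rho_{j+2}$.

All outer subintervals of $I_j$ lie after $t$. Summing (4.5) over them gives
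$$v_{t_j^+}(\theta)-v_t(\theta)\ge\rho_{j+2}/2.$$
By (4.6), $\gamma$ increases by at least $\rho_{j+3}$ on $I_j$ when $j$ is large. At most $1/\rho_{j+3}=\rho_j^{-1-o(1)}$ of the $j$-intervals have this property. By (4.3), the total $\alpha$-content of their patches is summable in $j$ for every $\alpha>d_n$. Such points therefore form a set of dimension at most $d_n$.

(c) *There is $j_1$ such that $I_j$ is outer and $\theta\in V(I_j)$ for all $j\ge j_1$.* An outer subinterval of $I_j$ is determined by its cap, and here that cap must meet $V(I_j)$. Given $I_j$, there are thus at most $C(W_j/W_{j+1})^{n-1}$ choices for $I_{j+1}$. For fixed $j_1$, these points are covered by $W_j^{-(n-1)-o(1)}$ patches of diameter $O(W_j)$. They form a set of dimension at most $n-1$.

These cases cover all the points under consideration. $\square$

Note that $D(h)\subset F(h)$ and $\max\{n-1,d_n\}=\max\{n-1,3/2\}$. Combining Proposition 2.3 and Theorem 3.4 with Propositions 4.2–4.4 and Baire's theorem gives the main result.

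**Theorem 4.5.** *Let $n\ge2$, and let $h$ range over the rescalings of $f$. Then*
$$\begin{aligned}
\min_{f\in\mathcal C}\ \sup_h\ \dim Q(h)&=n-1,\\
\min_{f\in\mathcal C}\ \sup_h\ \dim F(h)&=\max\{n-1,\tfrac32\},\\
\min_{f\in\mathcal C}\ \sup_h\ \dim D(h)&=\min\{2,\tfrac{n+1}2\}.
\end{aligned}$$
*In each line, every $f\in\mathcal C$ has a rescaling that reaches at least the stated value. Each minimum is attained by a strictly quasiconvex function, and a single function attains the first and the third.*

**Corollary 4.6.** *There is a continuous strictly quasiconvex function on $\mathbb R^2$ that has a nonzero gradient but an empty Q-subdifferential on a set of dimension $3/2$.*

**Proof.** Apply Theorem 3.4 to a function attaining the first and third minima. The resulting rescaling $h$ has $\dim D(h)=3/2$ and $\dim Q(h)\le1$. $\square$

In particular, the regularity assumptions on the derivative in [8, Corollary 3.3] cannot be replaced by differentiability at the point.

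**Remark 4.7.** Let $\partial$ be any subdifferential contained in both the Fréchet and the Greenberg-Pierskalla subdifferentials. The latter contains $0$ only at global minimizers. Hence, for the function of Proposition 4.4, the domain of $\partial h$ has dimension at most $\max\{n-1,3/2\}$ for every rescaling $h$. For $n\ge3$, no such operator can therefore guarantee a larger dimension on $\mathcal C$ than the Q-subdifferential does.

**Remark 4.8.** The upper bounds concern continuous functions. None of the rescalings in Propositions 4.3 and 4.4 is locally Lipschitz, since a nonconstant locally Lipschitz function has a nonzero gradient on a set of positive measure.

## References

[1] J. Bochi, P. H. Milet: Peano curves with smooth footprints, arXiv:1407.5204.

[2] J.-P. Crouzeix: A review of continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in: J.-P. Aubin, R. B. Vinter (eds.): Convex Analysis and Optimization, Pitman, Boston, 1982, 18–34.

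[3] A. Daniilidis, N. Hadjisavvas, J. E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM Journal on Optimization 12 (2002) 407–420.

[4] B. de Finetti: Sulle stratificazioni convesse, Annali di Matematica Pura ed Applicata 30 (1949) 173–183.

[5] K. Falconer: Fractal Geometry: Mathematical Foundations and Applications, Wiley, Chichester, 1990.

[6] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers du Centre d'Études de Recherche Opérationnelle 15 (1973) 437–448.

[7] Y. Kannai: Concavifiability and constructions of concave utility functions, Journal of Mathematical Economics 4 (1977) 1–56.

[8] J. E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, Journal of Convex Analysis 6 (1999) 1–11.

[9] J. Pach, C. A. Rogers: Partly convex Peano curves, Bulletin of the London Mathematical Society 15 (1983) 321–328.

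[10] P. J. Rabier: Differentiability of quasiconvex functions on separable Banach spaces, arXiv:1301.2852.

[11] R. T. Rockafellar: Variational analysis of preference relations and their utility representations, manuscript, sites.math.washington.edu/~rtr/papers/rtr263-Preferences.pdf.

[12] O. Savin: Small perturbation solutions for elliptic equations, Communications in Partial Differential Equations 32 (2007) 557–578.

[13] L. C. Young: An inequality of the Hölder type, connected with Stieltjes integration, Acta Mathematica 67 (1936) 251–282.
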